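# SHARP LOCAL MINIMAX RISK FOR REGRESSION WITH MISSING COVARIATES OVER GENERAL FUNCTION CLASSES

Claude

*Autonomous unpublished manuscript*

Estimating the selection probabilities lowers the asymptotic variance of weighted estimators in parametric regression with covariates missing at random. Wang, Wang, Gutierrez and Carroll found that for a local linear smoother the gain is only of second order. We show that the absence of a first-order gain is a property of the estimation problem itself. For regular conditional moment models, including quasilikelihood models, with selection probabilities bounded away from zero, we compare the local minimax integrated squared error with the minimax risk in one Gaussian experiment. The function class must be small in supremum norm, but no smoothness, entropy or dimension condition is imposed on it. For star-shaped classes with risk at least of order $1/n$, the two risks agree to first order, constant included. This holds for known selection probabilities, and for unknown ones of bounded variation in a scalar response. When the risk is of larger order than $1/n$, complete cases with known weights already attain the optimal constant. As an application we obtain the local Pinsker constant under response-dependent selection.

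*AMS subject classifications.* Primary 62G08; secondary 62C20, 62D10, 62G20.

*Key words and phrases.* Estimated weights, Gaussian white noise, minimax constant, missing at random, quasilikelihood, semiparametric efficiency.

## 1. Introduction

We study how accurately a regression function can be estimated when the covariate is recorded for only some subjects, with a probability that depends on the response. Such data arise when a costly exposure is measured on most diseased members of a cohort and on few healthy ones. They also arise when records are lost at a rate that varies with the outcome. The selection probabilities are known in the first case and unknown in the second.

For parametric regression the answer is classical. One may weight the complete cases by their inverse selection probabilities [Horvitz and Thompson (1952)]. Robins, Rotnitzky and Zhao (1994) derived the efficiency bound and showed that known weights generally fall short of it. Estimated weights do better, because they bring in the responses of the incomplete cases.

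Wang, Wang, Gutierrez and Carroll (1998) discovered that a weighted local linear smoother behaves differently. Its first-order variance is the same for known and estimated weights, and the gain reappears in a term of order $1/n$. They sketched the first-order conclusion for other local estimating equations as well. These results concern particular smoothers, and they leave three questions. Is that first-order variance the best possible? Can another method extract a first-order gain from the incomplete cases? Where does parametric behavior end and nonparametric behavior begin?

The closest later result known to us is that of Efromovich (2011). His adaptive series estimator attains the minimax rate when predictors are missing at random, and the minimax constant when they are missing completely at random. Recent work on more general missingness patterns, such as Chérief-Abdellatif and Näf (2026) and Risebrow and Berrett (2026), concerns rates.

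With complete data, exact constants are usually found one class at a time, or through asymptotic equivalence to white noise [Brown and Low (1996); Grama and Nussbaum (1998)]. Equivalence requires smoothness, and can fail in one dimension at smoothness $1/2$ [Brown and Zhang (1998)]. It therefore cannot answer the three questions for general classes.

We answer them for local minimax risk under integrated squared error. Assume a regular conditional moment model and selection probabilities bounded away from zero. Let the regression function range over any star-shaped class in a small uniform neighborhood of a fixed function. The results are as follows.

1. If the risk is at least of order $1/n$, it agrees to first order with the risk in a Gaussian experiment with covariance $\Omega-K$. The multiplication operator $\Omega$ corresponds to the first-order variance of Wang et al. (1998), and the trace class operator $K$ to their second-order gain.
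2. This remains true when the selection probability is an unknown function of the response with bounded variation.
3. Deleting $K$ changes the square root of the Gaussian risk by at most $Cn^{-1/2}$. Incomplete cases can thus improve on known weights at first order only when the risk is $O(1/n)$.

The bounds are uniform over classes, and the covariate space is arbitrary. To our knowledge the first statement is new even when no data are missing.

The proof compares Bayes risks for every prior, using two ideas from information theory. Lemma 1 is a continuous-time version of the chi-square comparison of channels [Makur and Polyanskiy (2018)]. Lemma 2 rests on the identity of Guo, Shamai and Verdú (2005), and its averaging step is familiar from stochastic localization [El Alaoui and Montanari (2022)]. Gaussian universality of Bayes problems is also known in low-rank matrix estimation [Krzakala, Xu and Zdeborová (2016)].

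Section 2 sets out the models and Section 3 gives the main theorem. Section 4 treats the gain from the incomplete cases. Examples follow in Section 5, and Section 6 discusses scope. Conditions and proofs are in the Appendix.

## 2. The models

### 2.1. Full data models

Let $X$ be the covariate, and let $Z$ consist of the response $Y$ and any other variables that are always observed. Both take values in standard Borel spaces. The real function $\eta$ of interest satisfies

$$E[\Psi\{Z,\eta(X)\}\mid X]=0, \tag{1}$$

where $\Psi$ is a known function with values in $R^k$. Write $\mu=g^{-1}(\eta)$ for a link $g$. The choice $\Psi=Y-\mu$ specifies only the mean. The choice $\Psi=\{Y-\mu,(Y-\mu)^2-V(\mu)\}^t$ gives the quasilikelihood model with variance function $V$.

As usual in efficiency theory, we work near a center. Fix a law $P_0$ of $(X,Z)$ and a function $\eta_0$ satisfying (1). Write $\eta=\eta_0+u$ and $\Psi_u=\Psi\{Z,\eta_0(X)+u(X)\}$. For a small $\rho>0$, let $\mathcal F$ be any nonempty set of measurable functions with

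$$\|u\|_\infty\le\rho^2\qquad\text{for all }u\in\mathcal F. \tag{2}$$

The full data model consists of all pairs $(u,P)$ such that

$$u\in\mathcal F,\qquad |dP/dP_0-1|\le\rho,\qquad E_P(\Psi_u\mid X)=0. \tag{3}$$

Thus the design and the conditional law of $Z$ are unknown and need not be smooth. We call $\mathcal F$ *star-shaped* if $\lambda\mathcal F\subset\mathcal F$ for $0\le\lambda\le1$. Examples are convex sets containing zero, and sparse or additive classes, each intersected with the ball (2).

The loss is $\int(\hat u-u)^2w\,dP_{0X}$, where $P_{0X}$ is the law of $X$ under $P_0$ and $w$ is a fixed weight.

### 2.2. Missing data models

Let $\delta$ indicate that $X$ is recorded, and assume $\mathrm{pr}(\delta=1\mid X,Z)=\pi(Z)$. Fix a selection probability $\pi_0$ and a class $\Pi$ of selection probabilities containing it. We consider three minimax risks over (3), each based on $n$ independent copies of an observation $O$.

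- $R_n^{\rm known}$: here $O=(Z,\delta,\delta X)$ and $\pi=\pi_0$.
- $R_n^{\rm est}$: the observation is the same, and the maximum also runs over all $\pi\in\Pi$ with $|\pi/\pi_0-1|\le\rho$.
- $R_n^{\rm cc}$: here $O=(\delta,\delta X,\delta Z)$ and $\pi=\pi_0$. These are the data used by a complete-case estimator with known weights.

The first risk is no larger than either of the others.

## 3. The efficiency bound

### 3.1. The Gaussian benchmark

Let $\mathcal H=L_2(P_{0X};R^k)$, with inner product $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|$ denotes its norm, and also the $L_2(P_{0X})$ norm of a real function. Define

$$\Gamma(x)=-E_0(\partial_\eta\Psi_0\mid X=x),\qquad \Omega(x)=E_0(\Psi_0\Psi_0^t/\pi_0\mid X=x).$$

Both act by multiplication. Let $\kappa(x,z)$ be the density of $P_0$ with respect to the product of its marginals, and put $\tau_z(x)=\kappa(x,z)\Psi\{z,\eta_0(x)\}$. Then

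$$Ta(z)=\langle a,\tau_z\rangle=E_0\{a(X)^t\Psi_0\mid Z=z\},\qquad a\in\mathcal H.$$

Define

$$K=E_0\{(\pi_0^{-1}-1)\,\tau_Z\otimes\tau_Z\},\qquad \Sigma=\Omega-K. \tag{4}$$

The operator $\Sigma$ is the covariance of the augmented estimating functions of Robins, Rotnitzky and Zhao (1994),

$$\varphi_a(O)=\frac{\delta}{\pi_0}\{a(X)^t\Psi_0-Ta\}+Ta. \tag{5}$$

Indeed,

$$E_0\varphi_a^2=\langle a,\Sigma a\rangle=E_0(a^t\Psi_0)^2+E_0\{(\pi_0^{-1}-1)\operatorname{var}_0(a^t\Psi_0\mid Z)\}. \tag{6}$$

For complete cases, replace $\tau_z$ in $T$, (4) and (5) by

$$\bar\tau=E_0\{(\pi_0^{-1}-1)\tau_Z\}/E_0(\pi_0^{-1}-1),$$

with $0/0=0$. Call the resulting operators $K^{\rm cc}$ and $\Sigma^{\rm cc}$. The first equality in (6) still holds, and Cauchy–Schwarz gives $\Sigma\preceq\Sigma^{\rm cc}\preceq\Omega$.

For any one $\Lambda$ of these three operators, let $G_\Lambda(t)$ be the minimax risk over $u\in\mathcal F$, with the same loss, when one observes

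$$\Gamma u+t^{-1/2}\xi. \tag{7}$$

Here $\xi$ is a centered Gaussian process indexed by $\mathcal H$ with covariance $\Lambda$. This experiment has no nuisance parameter. For $\Lambda=\Omega$ it is equivalent to scalar white noise with information $tI(x)\,dP_{0X}(x)$, where

$$I(x)=\Gamma(x)^t\Omega(x)^{-1}\Gamma(x). \tag{8}$$

Suppose that $\Psi=Y-\eta$. Then $\Omega$ is the function defined in equation (4) of Wang et al. (1998). If $a$ is a univariate smoothing kernel of bandwidth $h$, then $\langle a,\Omega a\rangle$ has order $1/h$, while $\langle a,Ka\rangle$ stays bounded. These terms correspond to their Theorems 1 and 2.

### 3.2. Main theorem

Conditions (A1)–(A4) of the Appendix require a selection probability bounded away from zero, a smooth nondegenerate $\Psi$, and moment bounds on $\Psi$ and $\kappa$. Condition (B1) requires the members of $\Pi$ to have uniformly bounded variation in one real statistic, such as $Y$. None of these conditions involves $\mathcal F$.

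**THEOREM 1.** *Assume* (A1)–(A4). *Let $(R_n,G)$ be $(R_n^{\rm known},G_\Sigma)$ or $(R_n^{\rm cc},G_{\Sigma^{\rm cc}})$ or, if* (B1) *also holds, $(R_n^{\rm est},G_\Sigma)$. There are positive constants $\rho_0,A,C$ such that the following holds for all $\rho\le\rho_0$, all $n\ge\rho^{-A}$ and every class $\mathcal F$ satisfying* (2). *With $\varepsilon=\rho^{1/2}$ and $\Delta_n=n^{-1}\{1+\sup_{t\le n}tG(t)\}$,*

$$G\{(1+5\varepsilon)n\}-C\varepsilon\Delta_n\ \le\ R_n\ \le\ G\{(1-5\varepsilon)n\}+C\varepsilon\Delta_n. \tag{9}$$

*If $\mathcal F$ is star-shaped, then*

$$|R_n-G(n)|\le C\rho^{1/2}\{G(n)+n^{-1}\}. \tag{10}$$

Because the constants do not depend on $\mathcal F$, the class may change with $n$. It may be finite dimensional, or so large that no consistent estimator exists.

### 3.3. Unknown center

A local minimax estimator may depend on the center $c=(\eta_0,P_0,\pi_0)$. For convex classes this dependence can be removed, at the price of a smaller neighborhood.

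Let $\mathcal C$ be a convex set of functions. For a center with $\eta_0\in\mathcal C$, let $\mathcal M(c,\rho)$ be the set of triples $(\eta,P,\pi)$ in the definition of $R_n^{\rm est}$, with

$$\mathcal F=\{u:\eta_0+u\in\mathcal C,\ \|u\|_\infty\le\rho^2\}.$$

Write $G_{c,\rho}$ for the corresponding $G_\Sigma$.

**COROLLARY 1.** *Let $\mathcal K$ be a set of such centers satisfying* (A1)–(A4) *and* (B1) *with common constants, a common $\Pi$ and a common loss. Suppose that $\mathcal K$ is compact for the distance*

$$\|\eta_0-\eta_0'\|_\infty+\|\log(dP_0/dP_0')\|_\infty+\|\pi_0-\pi_0'\|_\infty,$$

*and that distinct centers give distinct laws to $O$. For each $\rho\le\rho_0$ there are $\rho'>0$ and one sequence of estimators with the following property. For all large $n$ and every $c\in\mathcal K$, its maximum risk over $\mathcal M(c,\rho')$ is at most*

$$G_{c,\rho}(n)+C\rho^{1/2}\{G_{c,\rho}(n)+n^{-1}\}.$$

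## 4. The gain from the incomplete cases

By Theorem 1, the comparison of known and estimated weights reduces to the effect of $K$ in the Gaussian experiment. The next result bounds that effect for all classes at once.

**THEOREM 2.** *Assume* (A1)–(A4). *There is a finite constant $C_0\le C\operatorname{tr}K$ such that, for every class satisfying* (2) *and all $t,\ell>0$,*

$$G_\Omega(t+\ell)-C_0/\ell\ \le\ G_\Sigma(t)\ \le\ G_{\Sigma^{\rm cc}}(t)\ \le\ G_\Omega(t). \tag{11}$$

*If the class is star-shaped, then*

$$0\le G_\Omega(t)^{1/2}-G_\Sigma(t)^{1/2}\le(C_0/t)^{1/2}. \tag{12}$$

Combining (10)–(12) gives the following conclusion.

**COROLLARY 2.** *Assume* (A1)–(A4) *and* (B1). *Let $\rho_n\to0$ with $n\ge\rho_n^{-A}$, and let $\mathcal F_n$ be star-shaped classes satisfying* (2) *with $\rho=\rho_n$. If $nG_\Omega(n)\to\infty$, then*

$$R_n^{\rm known}\sim R_n^{\rm est}\sim R_n^{\rm cc}\sim G_\Omega(n).$$

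In this setting, then, the first-order gain disappears as soon as $n$ times the risk diverges, however slowly. The efficient information is then the pointwise expression (8), and no integral equation has to be solved.

## 5. Examples

### 5.1. A parametric class

Let $Z=Y$, $\Psi=Y-\eta$ and $w=1$. Suppose that $X$ and $Y$ are independent under $P_0$, with $\operatorname{var}_0Y=\sigma^2$, and that $\pi_0<1$ is constant. Let $\mathcal F$ consist of the constants in $[-\rho^2,\rho^2]$, with $\rho$ fixed.

Constant functions are eigenfunctions of $\Sigma$ and $\Sigma^{\rm cc}$, with eigenvalues $\sigma^2$ and $\sigma^2/\pi_0$. Thus $nG_\Sigma(n)\to\sigma^2$ and $nG_{\Sigma^{\rm cc}}(n)\to\sigma^2/\pi_0$. Theorem 1 recovers the parametric gain, so the divergence condition in Corollary 2 cannot be omitted.

### 5.2. Sobolev classes

Let $X\in[0,1]$ have a density $f_X$ under $P_0$ that is bounded away from zero and infinity, and take $w=1/f_X$. Suppose that $\sigma^2(x)=1/\{f_X(x)I(x)\}$ is continuous. For an integer $s\ge1$ and $Q>0$, let $\mathcal F$ consist of the periodic functions that satisfy (2) and $\int\{u^{(s)}\}^2\le Q$. Pinsker's constant is

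$$c_s=(2s+1)^{1/(2s+1)}\left\{\frac{s}{\pi(s+1)}\right\}^{2s/(2s+1)},$$

where, in this display only, $\pi=3.14\ldots$.

**COROLLARY 3.** *In this setting, under* (A1)–(A4) *and* (B1), *each of the three risks $R_n$ satisfies*

$$\lim_{\rho\to0}\limsup_{n\to\infty}\left|\frac{R_n}{c_sQ^{1/(2s+1)}\{n^{-1}\int_0^1\sigma^2(x)\,dx\}^{2s/(2s+1)}}-1\right|=0.$$

When $\Psi=Y-\eta$,

$$\sigma^2(x)=f_X(x)^{-1}E_0[\{Y-\eta_0(x)\}^2/\pi_0\mid X=x].$$

This is the variance factor found by Wang et al. (1998). It is therefore the efficient one when only the mean is specified.

### 5.3. A known variance function

For the two quasilikelihood equations, (8) is a weighted form of the bound of Chamberlain (1987). It satisfies $I\ge\Gamma_1^2/\Omega_{11}$, with equality exactly when $\Gamma_2\Omega_{11}=\Gamma_1\Omega_{12}$. For constant $V$, equality requires

$$E_0[(Y-\mu_0)\{(Y-\mu_0)^2-V\}/\pi_0\mid X]=0.$$

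Symmetric errors ensure this when $\pi_0$ is constant, but not when it depends on $Y$. Response-dependent selection can thus make the variance equation useful at first order, even when the errors at the center are normal.

## 6. Generalizations and limits

Taking $\pi_0=1$ gives $K=0$. Theorem 1 is then a local minimax theorem for complete-data conditional moment models, with no smoothness condition on the class. Lemmas 1 and 2 make no reference to regression or to missing data, so they are available for other models.

The results concern integrated squared error and do not assert equivalence of experiments. The estimators come from the minimax theorem, and we make no claim about their computation or their adaptation to an unknown class. The error in (10) can exceed $1/n$, so we do not obtain a second-order expansion of $R_n$.

Finally, (B1) covers unknown selection probabilities that depend on one real statistic. It enters only through Lemma 3, so any other class $\Pi$ for which that lemma holds is covered as well. Some restriction on $\Pi$ is needed [Robins and Ritov (1997)].

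## APPENDIX: TECHNICAL PROOFS

### A. Proof of Theorem 1

**CONDITIONS.**

(A1) The function $\pi_0$ is bounded away from zero, and $w$ is bounded away from zero and infinity.

(A2) There is a function $B(z)\ge1$, with all moments finite under $P_0$, that bounds the norms of $\Psi(z,\cdot)$ and its first two derivatives within a fixed distance of the range of $\eta_0$.

(A3) The density $\kappa$ exists, and $\kappa(x,z)\le B(z)$.

(A4) Both $|\Gamma(x)|$ and the least eigenvalue of $E_0(\Psi_0\Psi_0^t\mid X=x)$ are bounded away from zero.

(B1) The members of $\Pi$ are functions of one fixed real statistic of $Z$, and their total variations are uniformly bounded.

Unbounded responses are allowed. For a normal response with constant variance or a Poisson response, with $Z=Y$ and natural parameter in a compact interval, one may take $B(y)=\exp\{C(1+|y|)\}$.

Below, $C$ and $c$ are positive constants depending only on the Conditions, $\rho$ is small and $\varepsilon=\rho^{1/2}$. We treat the two types of observation together. For complete cases, $T$, $K$ and $\Sigma$ stand for their complete-case versions. The Conditions and (6) give

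$$E_0(B^j\mid X)\le C_j,\qquad |Ta|\le C\min(B\|a\|_\infty,B^2\|a\|),\qquad \|Ka\|_\infty\le C\|a\|. \tag{13}$$

They also show that $\Omega$ and $\Sigma$ are bounded with bounded inverses, and that $\operatorname{tr}K\le CE_0B^4<\infty$.

Each minimax risk here is attained, and equals the supremum of the Bayes risks over finitely supported priors. To see this, note that each experiment is dominated by a probability measure, and that estimators may be restricted to a closed Hilbert ball containing $\mathcal F$. They then form a weakly compact convex subset of a vector-valued $L_2$ space. Each risk is convex and norm continuous on this set, hence weakly lower semicontinuous. The minimax theorem of Sion (1958) now applies.

Let $\theta$ have a finitely supported prior. For a Hilbert-valued function $v$ of $\theta$, put

$$M(v\mid D)=E\|v-E(v\mid D)\|^2.$$

When the target is $u$, the norm is that of the loss. For a Hilbert-valued signal $m=m_\theta$, let $A_t(m)=tm+W_t$, where $W$ is an independent standard cylindrical Brownian motion. This experiment depends only on the distances $\|m_\theta-m_{\theta'}\|$, and a finite-dimensional projection of $A_t(m)$ is sufficient. Experiment (7) is equivalent to $A_t(\Lambda^{-1/2}\Gamma u)$.

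We use three lemmas, whose proofs follow the main argument.

**LEMMA 1.** *Given $\theta$, let $N_s$ be a Poisson process with finite intensity $sp_\theta\,d\nu$. Let $v$ be any target and $b>0$.*

(a) *If $p_\theta\in L_2(\nu)$ and $p_\theta\ge b$ for every $\theta$, then $M(v\mid N_s)\ge M\{v\mid A_{s/b}(p)\}$.*

(b) *Suppose that for every vector $a$ there is a function $\phi_a$ such that, for all $\theta$,*

$$\int\phi_ap_\theta\,d\nu=\langle a,m_\theta\rangle,\qquad\int\phi_a^2p_\theta\,d\nu\le b\|a\|^2.$$

*Then $M(v\mid N_s)\le M\{v\mid A_{s/b}(m)\}$.*

**LEMMA 2.** *Let $m$ and $e$ be signals, let $L$ be a bounded linear operator, and let $A'$ have noise independent of that of $A$. For $t,t',\ell>0$,*

$$M\{Lm\mid A_{t+\ell}(m)\}\le M\{Lm\mid A_t(m),A'_{t'}(e)\}+\|L\|^2\frac{t'}{\ell}M\{e\mid A_t(m)\}. \tag{14}$$

*If the signals lie in the same space and $0<\varepsilon\le1$, then*

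$$M\{Lm\mid A_{(1+2\varepsilon)t}(m)\}\le M\{Lm\mid A_t(m+e)\}+\frac{2\|L\|^2}{\varepsilon^2}M\{e\mid A_t(m)\}. \tag{15}$$

**LEMMA 3.** *Assume* (A1)–(A4), (B1) *and $n\ge\rho^{-9}$. There is an estimator $\tilde\omega$ of $1/\pi$, based on $n$ observations, such that $|\pi_0\tilde\omega-1|\le C\rho$ and*

$$E\Big\|\int\{\pi(z)\tilde\omega(z)-1\}\,b_z\,dP_{0Z}(z)\Big\|^2\le C/n.$$

*The last bound holds for every member of the model and every nonrandom measurable $b_z\in\mathcal H$ with $\|b_z\|\le B(z)^2$.*

**PROOF OF THE LOWER BOUND.** It suffices to treat $\pi=\pi_0$. We first construct a submodel. Put

$$a_u=\Sigma^{-1}\Gamma u,\qquad S_u=\pi_0^{-1}(a_u^t\Psi_0-Ta_u)+Ta_u.$$

Both are linear in $u$, and $\|a_u\|\le C\|u\|$. Since $a_u=\Omega^{-1}(\Gamma u+Ka_u)$, (13) also gives $\|a_u\|_\infty\le C\|u\|_\infty$. Hence

$$|S_u|\le C_1B\|u\|_\infty,\qquad |S_u|\le CB^2\{|a_u(X)|+\|u\|\}. \tag{16}$$

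The definitions of $K$ and $T$ give

$$E_0(S_u\Psi_0\mid X)=\Sigma a_u=\Gamma u,\qquad E_0(S_u\mid O)=\varphi_{a_u}(O). \tag{17}$$

The second identity is immediate when $\delta=1$. When $\delta=0$, it holds because $\pi_0^{-1}(a^t\Psi_0-Ta)$ has conditional mean zero given $O$, for either type of observation.

We truncate $S_u$ and correct it so that (1) holds exactly. Let $\chi$ be the indicator of $\{B\le(6C_1\rho)^{-1}\}$, so that $1-\chi\le C\rho B$. Define

$$H_u=E_0(\chi\Psi_u\Psi_0^t\mid X),\qquad d_u=E_0\{(1+\chi S_u)\Psi_u\mid X\},$$

$$r_u=-H_u^{-1}d_u,\qquad h_u=\chi(S_u+r_u^t\Psi_0).$$

The inverse exists and is bounded, because $H_u=E_0(\Psi_0\Psi_0^t\mid X)+O(\rho)$. By construction, $E_0\{(1+h_u)\Psi_u\mid X\}=0$. By (17),

$$d_u=\{E_0(\Psi_u\mid X)+\Gamma u\}+E_0\{\chi S_u(\Psi_u-\Psi_0)\mid X\}-E_0\{(1-\chi)S_u\Psi_0\mid X\}.$$

By (A2), (13) and (16), the first two terms are uniformly $O(\rho^4)$ and have $L_2$ Lipschitz constant $O(\rho^2)$ in $u$. The third is uniformly $O(\rho^3)$ and has Lipschitz constant $O(\rho)$. Since $|H_u-H_{u'}|\le C|u-u'|$ pointwise, it follows that

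$$\|r_u\|_\infty\le C\rho^3,\qquad\|r_u-r_{u'}\|\le C\rho\|u-u'\|.$$

Using (16) again, we obtain

$$|h_u|\le\rho/3,\qquad\|h_u-h_{u'}-S_{u-u'}\|_{L_2(P_0)}\le C\rho\|u-u'\|. \tag{18}$$

Let $P_u$ be the probability measure proportional to $(1+h_u)P_0$. Then $(u,P_u)$ satisfies (3).

Let $\nu$ be the law of $O$ at the center, and put $p_u=1+E_0(h_u\mid O)$. The law of $O$ under $P_u$ is proportional to $p_u\nu$. Fix a finitely supported prior on $\mathcal F$.

A Poisson process with intensity $(1+\varepsilon)np_u\nu$ has at least $n$ points, except with probability at most $e^{-c\rho n}$. When it does, $n$ points chosen at random form a sample from the law of $O$. Apply Lemma 1(a) with $b=1-\rho/3$. For $t=(1+2\varepsilon)n$ this gives

$$M\{u\mid A_t(p)\}\le R_n+Ce^{-c\rho n}. \tag{19}$$

Write $p_u=m_u+e_u$, where $m_u=\varphi_{a_u}$. The signal $m_u$ is linear in $u$, and $\|m_u\|^2=\langle\Gamma u,\Sigma^{-1}\Gamma u\rangle$ by (6). Thus $A_t(m)$ is equivalent to (7), and $u=Lm_u$ for an operator with $\|L\|\le C$.

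By (17) and (18), $e_u$ is $C\rho$-Lipschitz in $u$. A posterior variance is half the expected squared distance between two independent posterior draws. Therefore

$$M\{e\mid A_t(m)\}\le C\rho^2M\{u\mid A_t(m)\}\le C\rho^2G(n).$$

Insert this and (19) in (15), and take the supremum over priors:

$$G\{(1+2\varepsilon)^2n\}\le R_n+C\rho G(n)+Ce^{-c\rho n}.$$

The lower bound in (9) follows.

**PROOF OF THE UPPER BOUND.** We derive a recursion in the sample size. Let $n\ge\rho^{-10}$, and set aside $n_1=\lfloor\varepsilon n\rfloor$ observations. From them compute a minimax estimator $\tilde u$, truncated to $[-\rho^2,\rho^2]$. If $\pi$ is unknown, also compute $\tilde\omega$ from Lemma 3. Otherwise put $\tilde\omega=1/\pi_0$.

Condition on this pilot sample, and for a new observation define

$$\tilde\varphi_a=\delta\tilde\omega\{a(X)^t\Psi_{\tilde u}-Ta\}+Ta.$$

Let $\theta=(u,P,\pi)$ belong to the model. We have $|\tilde\varphi_a-\varphi_a|\le C\rho\{B|a(X)|+|Ta|\}$. Moreover $|dP/dP_0-1|\le\rho$ and $|\pi-\pi_0|\le\rho$. Hence (6) and (13) give

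$$E_\theta\tilde\varphi_a^2\le(1+C\rho)\langle a,\Sigma a\rangle. \tag{20}$$

Since $E_P(a^t\Psi_u)=0$,

$$E_\theta\tilde\varphi_a=E_P\{\pi\tilde\omega\,a^t(\Psi_{\tilde u}-\Psi_u)\}+E_P\{(\pi\tilde\omega-1)(a^t\Psi_u-Ta)\}.$$

By (A2), the first term is $\langle a,\Gamma(u-\tilde u)+e_1\rangle$, where $|e_1|\le C\rho|u-\tilde u|$ pointwise.

The second term vanishes if $\pi$ is known. Otherwise it equals $\langle a,e_2\rangle$, where $e_2=\int(\pi\tilde\omega-1)b_z\,dP_{0Z}$ and

$$\langle a,b_z\rangle=E_0\{(dP/dP_0)(a^t\Psi_u-Ta)\mid Z=z\}.$$

The vector $b_z$ does not depend on the pilot sample. Since $E_0(a^t\Psi_0-Ta\mid Z)=0$, it satisfies $\|b_z\|\le C\rho B(z)^2$. With $e=e_1+e_2$, Lemma 3 gives

$$E_\theta\tilde\varphi_a=\langle a,\Gamma(u-\tilde u)+e\rangle,\qquad E\|e\|^2\le C\rho^2(R_{n_1}+n_1^{-1}), \tag{21}$$

where the last expectation is over the pilot sample.

Fix a finitely supported prior for $\theta$, and use its posterior given the pilot sample as the prior in Lemmas 1 and 2. The remaining observations supply a Poisson sample of mean size $(1-2\varepsilon)n$, except with probability at most $e^{-c\rho n}$. By (20) and (21), Lemma 1(b) applies with $\phi_a=\tilde\varphi_{\Sigma^{-1/2}a}$.

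Adding the known vector $\Sigma^{-1/2}\Gamma\tilde u$ to the signal does not change the experiment. The Bayes risk of the Poisson sample is therefore at most

$$M\{u\mid A_{(1-3\varepsilon)n}(m)\},\qquad m=\Sigma^{-1/2}(\Gamma u+e). \tag{22}$$

Let $L$ be a bounded left inverse of $\Sigma^{-1/2}\Gamma$. Apply (15) to $m$ with the perturbation $-\Sigma^{-1/2}e$. The experiment in its first term on the right is (7), at time $(1-3\varepsilon)n/(1+2\varepsilon)\ge(1-5\varepsilon)n$.

The target there is $Lm$, which differs from $u$ by at most $C\|e\|$ in norm. We replace it by $u$ on both sides, using the triangle inequality for $M^{1/2}$ and $(x+y)^2\le(1+\varepsilon)x^2+2y^2/\varepsilon$. This bounds (22) by

$$(1+C\varepsilon)G\{(1-5\varepsilon)n\}+C\varepsilon^{-2}E(\|e\|^2\mid\text{pilot}).$$

Average over the pilot sample, use (21), and take the supremum over priors. Since $\varepsilon^{-2}\rho^2n/n_1\le2\varepsilon$, we obtain

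$$nR_n\le(1+C\varepsilon)\,nG\{(1-5\varepsilon)n\}+C\varepsilon(n_1R_{n_1}+1). \tag{23}$$

The sequence $n\Delta_n$ is nondecreasing, and $G\{(1-5\varepsilon)n\}\le2\Delta_n$. Iterate (23) until the sample size falls below $\rho^{-10}$, say after $j$ steps. At that point the risk is at most one. Summing the geometric series gives

$$nR_n\le nG\{(1-5\varepsilon)n\}+C\varepsilon\,n\Delta_n+(C\varepsilon)^j\rho^{-10}.$$

For small $\rho$ we have $C\varepsilon\le\rho^{1/4}$ and $n_1\ge\rho n$. If $n\ge\rho^{-52}$, then $j\ge42$ and the last term is at most $\varepsilon$. This proves (9).

Finally, let $\mathcal F$ be star-shaped. By scaling in (7), the risk over the subclass $\lambda\mathcal F$ at time $t$ is $\lambda^2G(\lambda^2t)$. Hence

$$tG(t)\ \text{is nondecreasing in }t. \tag{24}$$

It follows that $\Delta_n=G(n)+n^{-1}$ and that $G\{(1\pm5\varepsilon)n\}=\{1+O(\varepsilon)\}G(n)$. This proves (10). □

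**PROOF OF LEMMA 1.** In part (a) take $m=p$. Let $N$ and $A$ be independent given $\theta$, and put $F(s,t)=M\{v\mid N_s,A_t(m)\}$. Write $\lambda_\theta$ for the posterior probabilities, and use bars for posterior means.

The process $\bar v$ is a bounded martingale in each time variable, and $F=E\|v\|^2-E\|\bar v\|^2$. Take an orthonormal basis $(f_j)$ of the span of the values of $v$, and put

$$c_{j\theta}=\lambda_\theta\langle f_j,v_\theta-\bar v\rangle.$$

As $t$ increases, Bayes' formula and Itô's formula give

$$d\langle f_j,\bar v\rangle=\Big\langle\sum_\theta c_{j\theta}m_\theta,\ dA_t-\bar m\,dt\Big\rangle.$$

As $s$ increases, points $o$ arrive with intensity $\bar p(o)\,d\nu(o)$. Such a point changes $\langle f_j,\bar v\rangle$ by $\sum_\theta c_{j\theta}p_\theta(o)/\bar p(o)$, and between arrivals the path is differentiable. Taking expected quadratic variations, we get

$$-\partial_tF=E\sum_j\Big\|\sum_\theta c_{j\theta}m_\theta\Big\|^2,\qquad-\partial_sF=E\sum_j\int\frac{(\sum_\theta c_{j\theta}p_\theta)^2}{\bar p}\,d\nu, \tag{25}$$

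with $0/0=0$. Since $|c_{j\theta}|$ is at most a constant times $\lambda_\theta$, the quantities inside both expectations are bounded continuous functions of the posterior. Thus $F$ is continuously differentiable.

In part (a), $\bar p\ge b$, so $b|\partial_sF|\le|\partial_tF|$.

In part (b), Cauchy–Schwarz gives

$$\Big\langle a,\sum_\theta c_{j\theta}m_\theta\Big\rangle^2=\Big(\int\phi_a\sum_\theta c_{j\theta}p_\theta\,d\nu\Big)^2\le b\|a\|^2\int\frac{(\sum_\theta c_{j\theta}p_\theta)^2}{\bar p}\,d\nu.$$

Maximizing over unit vectors $a$ gives $|\partial_tF|\le b|\partial_sF|$.

In each case, integrate along the segment from $(s,0)$ to $(0,s/b)$. □

**PROOF OF LEMMA 2.** Let $\mathcal I$ denote mutual information. The identity of Guo, Shamai and Verdú (2005) states that

$$\frac d{dt}\mathcal I\{\theta;A_t(m)\}=\tfrac12M\{m\mid A_t(m)\}.$$

By conditioning, it also holds given any data independent of the Gaussian noise.

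Put $D=A'_{t'}(e)$, abbreviate $A_s(m)$ to $A_s$, and let $J(s)=\mathcal I(\theta;D\mid A_s)$. The chain rule gives

$$J(s)=\mathcal I(\theta;D)+\mathcal I(\theta;A_s\mid D)-\mathcal I(\theta;A_s).$$

Consequently,

$$-2J'(s)=E\|E(m\mid A_s,D)-E(m\mid A_s)\|^2. \tag{26}$$

The same identity, applied to $D$, gives $2J(t)\le t'M(e\mid A_t)$. Since $J\ge0$, there is an $s\in[t,t+\ell]$ at which (26) is at most $(t'/\ell)M(e\mid A_t)$. By orthogonality,

$$M(Lm\mid A_s)-M(Lm\mid A_s,D)\le-2\|L\|^2J'(s).$$

Bayes risks decrease with time, so (14) follows.

For (15), apply (14) with $(t,t',\ell)$ replaced by $\{(1+\varepsilon)t,\ (1+\varepsilon^{-1})t,\ \varepsilon t\}$. Divide each of the two observations by its time and add them. The result has mean $m+e$ and noise variance

$$\{(1+\varepsilon)t\}^{-1}+\{(1+\varepsilon^{-1})t\}^{-1}=t^{-1}.$$

The pair is therefore at least as informative as $A_t(m+e)$. Finally, $(1+\varepsilon^{-1})/\varepsilon\le2\varepsilon^{-2}$. □

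**PROOF OF LEMMA 3.** Divide the range of the statistic in (B1) into $J=\lceil n^{3/4}\rceil$ consecutive cells of equal $P_0$-probability. If there are atoms, break ties with an independent uniform variable and average the final weights over that variable. This preserves both assertions.

Let $o(z)$ be the sum of the oscillations of $\pi$ and $\pi_0$ on the cell containing $z$. By (B1), $E_0o\le C/J$. Since $o\le2$, Hölder's inequality gives

$$E_0(oB^2)\le C(E_0o)^{2/3}\le Cn^{-1/2}. \tag{27}$$

On cells where $\pi_0$ oscillates by more than $\rho$, put $\tilde\omega=1/\pi_0$. There $|\pi\tilde\omega-1|\le\rho\le o$.

In any other cell $j$, let $N_j$ be the number of subjects, $N_j'$ the number of complete cases, and $\bar\pi_j$ the conditional selection probability. Put $\omega_j=(N_j+1)/(N_j'+1)$. Use $\tilde\omega=\omega_j$ if $|\pi_0\omega_j-1|\le C_2\rho$ throughout the cell, and $\tilde\omega=1/\pi_0$ otherwise.

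On these cells $|\bar\pi_j-\pi_0|\le2\rho$. For large $C_2$, Chernoff's inequality shows that some $\omega_j$ is rejected with probability at most $CJ\exp(-c\rho^2n^{1/4})$. Since $\omega_j\le n+1$ and $n\ge\rho^{-9}$, ignoring the rejections contributes at most $C/n$ to the mean square.

Given the counts $N_j$, the $\omega_j$ are independent, with

$$E\omega_j=\{1-(1-\bar\pi_j)^{N_j+1}\}/\bar\pi_j,\qquad\operatorname{var}\omega_j\le C/(N_j+1).$$

Write

$$\pi\omega_j-1=\pi(\omega_j-1/\bar\pi_j)+(\pi/\bar\pi_j-1).$$

The last term is $O(o)$. By (27), it and the cells of the first kind contribute $O(n^{-1/2})$ to the norm of the integral. The conditional biases of the $\omega_j$ have mean square at most $C\exp(-cn^{1/4})$. Finally, $E(N_j+1)^{-1}\le CJ/n$, so the centered terms contribute mean square at most

$$\frac{CJ}{n}\sum_j\{E_0(B^2;\text{cell }j)\}^2\le\frac CnE_0B^4.\qquad\square$$

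### B. Proof of Theorem 2

The last two inequalities in (11) follow by adding independent Gaussian noise.

For the first, put $D=\Sigma^{-1}-\Omega^{-1}=\Sigma^{-1}K\Omega^{-1}$. This operator is nonnegative, and $\operatorname{tr}D\le C\operatorname{tr}K$. Let

$$m=\Omega^{-1/2}\Gamma u,\qquad e=D^{1/2}\Gamma u.$$

Since $\|m\|^2+\|e\|^2=\langle\Gamma u,\Sigma^{-1}\Gamma u\rangle$, the pair $\{A_t(m),A'_t(e)\}$ is equivalent to (7) with covariance $\Sigma$.

We have $e=Um$, where $U=D^{1/2}\Omega^{1/2}$ is Hilbert–Schmidt. The estimator $UA_t(m)/t$ shows that

$$M\{e\mid A_t(m)\}\le\|U\|_{\rm HS}^2/t$$

for every prior. Apply (14) with $t'=t$ and with $L$ a bounded left inverse of $\Omega^{-1/2}\Gamma$. Taking the supremum over priors proves (11), with $C_0=\|L\|^2\|U\|_{\rm HS}^2$.

For a star-shaped class, (24) holds for $G_\Omega$ as well. Thus

$$G_\Omega(t)\le(1+\ell/t)\{G_\Sigma(t)+C_0/\ell\}.$$

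The infimum of the right side over $\ell>0$ is $\{G_\Sigma(t)^{1/2}+(C_0/t)^{1/2}\}^2$. This proves (12). □

### C. Proofs of Corollaries 1 and 3

**PROOF OF COROLLARY 1.** Let $Q_c$ be the law of $O$ at center $c$. The map $c\mapsto Q_c$ is injective and continuous in total variation. By compactness its inverse is uniformly continuous. We can therefore choose $\zeta>0$ and then $\rho'>0$ so small that the following two statements hold.

- Every observed-data law from $\mathcal M(c,\rho')$ is within $\zeta$ of $Q_c$.
- If $Q_{c'}$ is within $8\zeta$ of $Q_c$, then $\mathcal M(c,\rho')\subset\mathcal M(c',\rho/2)\subset\mathcal M(c,\rho)$.

Take a finite $\zeta$-net of the laws $Q_c$. Use $\lceil\varepsilon n\rceil$ observations to select a member $Q_{c'}$ by the minimum distance rule of Yatracos (1985). Its error is at most three times that of the best member, plus twice the largest empirical deviation over a fixed finite family of events. Thus $Q_{c'}$ is within $8\zeta$ of $Q_c$, except with probability exponentially small in $n$.

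Apply the minimax estimator for $\mathcal M(c',\rho/2)$ to the remaining observations. By the inclusions, its risk is at most the minimax risk over $\mathcal M(c,\rho)$ at that sample size. The loss on the exceptional event is bounded. Convexity makes the local class star-shaped, so (10) and (24) finish the proof. □

**PROOF OF COROLLARY 3.** We use the theorem of Pinsker (1980) in the following form. Consider white noise of variance $v/n$ on an interval of length $l$, and the class $\int\{u^{(s)}\}^2\le Q$. Impose either periodicity or the vanishing of $u,\ldots,u^{(s-1)}$ at both endpoints. The minimax integrated squared error is then asymptotic to

$$c_sQ^{1/(2s+1)}(lv/n)^{2s/(2s+1)}.$$

In the periodic case it is attained by linear shrinkage that treats the sine and cosine of each frequency alike.

The passage to variable noise is standard [Golubev and Nussbaum (1990); Efromovich and Pinsker (1996)]. We include it to account for (2). In the experiment defining $G_\Omega(n)$, the noise variance is $\sigma^2(x)/n$. The variances of each pair of sine and cosine coefficients sum to $2\int\sigma^2/n$. Pinsker's estimator therefore gives the upper bound with $lv=\int\sigma^2$.

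For the lower bound, fix $\rho$ and divide $[0,1]$ into intervals of length $l$. Let $v_j$ be the minimum of $\sigma^2$ on interval $j$. On that interval use the class with zero boundary conditions and bound $Q_j=Qv_j/\sum_iv_i$. Functions assembled from these classes have supremum norm at most $l^{s-1/2}Q^{1/2}$, so they belong to $\mathcal F$ when $l$ is small.

Reducing the variance to $v_j/n$ cannot increase the minimax risk. Product priors now give the lower bound with $\sum_jlv_j$ in place of $\int\sigma^2$. Let $n\to\infty$ and then $l\to0$. For each fixed $\rho$, $G_\Omega(n)$ is thus asymptotic to the denominator in the corollary, and (10)–(12) apply. □

## REFERENCES

BROWN, L. D. and LOW, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

BROWN, L. D. and ZHANG, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

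CHAMBERLAIN, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34** 305–334.

CHÉRIEF-ABDELLATIF, B.-E. and NÄF, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.

EFROMOVICH, S. (2011). Nonparametric regression with predictors missing at random. *J. Amer. Statist. Assoc.* **106** 306–319.

EFROMOVICH, S. and PINSKER, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6** 925–942.

EL ALAOUI, A. and MONTANARI, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* **68** 7423–7426.

GOLUBEV, G. K. and NUSSBAUM, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18** 758–778.

GRAMA, I. and NUSSBAUM, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* **111** 167–214.

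GUO, D., SHAMAI, S. and VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

HORVITZ, D. G. and THOMPSON, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47** 663–685.

KRZAKALA, F., XU, J. and ZDEBOROVÁ, L. (2016). Mutual information in rank-one matrix estimation. In *IEEE Information Theory Workshop* 71–75.

MAKUR, A. and POLYANSKIY, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* **64** 5704–5725.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

RISEBROW, B. M. and BERRETT, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

ROBINS, J. M. and RITOV, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

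ROBINS, J. M., ROTNITZKY, A. and ZHAO, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

SION, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

WANG, C. Y., WANG, S., GUTIERREZ, R. G. and CARROLL, R. J. (1998). Local linear regression for generalized linear models with missing data. *Ann. Statist.* **26** 1028–1050.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
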